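# A Short Proof of the Algorithmic Fat Helly Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_1,\dots,A_k$ be well-bounded convex bodies in $\mathbb R^d$ given by weak separation oracles, and let $K_1,\dots,K_m$ be circumscribed convex bodies given by weak containment oracles. Brieden and Gritzmann proved that in oracle-polynomial time one can either place a translate of a Minkowski convex combination of the $A_j$ inside all the $K_i$, or name at most $d+k$ of the $K_i$ whose intersection, shrunk by a prescribed $\varepsilon>0$, contains no such set. This paper gives a short proof, based on the central-cut ellipsoid method, linear programming, and Helly's theorem. The same argument yields their algorithmic version of Helly's theorem itself.

## 1. Introduction

A *convex body* is a nonempty compact convex subset of $\mathbb R^d$. *Helly's theorem* [10] can be put as follows:

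> *If finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.*

Vincensini [15] and Klee [12] showed that the common point may be replaced by a common translate of a fixed convex body. Brieden and Gritzmann [3] went on to translates of Minkowski convex combinations of $k$ fixed bodies, where $d+k$ takes the place of $d+1$. Their main tractability result turns this statement into an oracle-polynomial-time algorithm in the model of Grötschel, Lovász, and Schrijver [8].

The difficulty is that weak oracles cannot decide whether an intersection is empty. The proof in [3], the only earlier one known to me, therefore measures how thin intersections are. It sandwiches them between ellipsoids by an adaptation of the shallow-cut method and estimates their inradii through eigenvalues. It then discards one body at a time, paying a factor in the error bound at each step. A further inradius estimate transfers the result from points to Minkowski combinations.

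The purpose of this paper is to show that none of these steps is needed. The gap between a body and its inner parallel body gives every cutting plane a fixed margin. If one ellipsoid search fails to find a solution, then its cuts, tightened by that margin, form an explicit linear system with *no solution at all*. From there on the problem is exact, and linear programming together with Helly's theorem selects the subfamily.

The ingredients are not new, and the contribution lies in combining them in this way. The parametrization, the cross-polytope test, and the normal vector of the cut in Lemma 3.4 come from [3, Lemmas 3.1 and 3.7]. Solving a linear program made of the inequalities met in an ellipsoid run is a device of [8, Lemma 6.5.15]. Certificates are also extracted from cutting-plane runs in [4], [6], [7], [9], and [13]. Lemma 3.2 is a simple result of that kind, proved by the classical homothety argument of Nemirovsky and Yudin [14]. The last step is the deletion filter of [5], which is also the conceptual algorithm of [3]; here it is applied only to explicit polytopes.

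Section 2 states the problems and the theorems, Section 3 contains the proofs, and Section 4 records two by-products. For surveys of Helly-type results see [1] and [2].

## 2. The Problems and the Main Results

The model is that of [3] and [8], a binary Turing machine with oracles. Let $\mathbb B^d$ be the Euclidean unit ball, and for a compact convex set $K$ and $\varepsilon>0$ let
$$K(\varepsilon)=K+\varepsilon\mathbb B^d,\qquad K(-\varepsilon)=\{x: x+\varepsilon\mathbb B^d\subset K\}.$$
A body is *circumscribed* if it comes with a rational $R$ such that it lies in $R\mathbb B^d$. It is *well-bounded* if it also comes with a rational $r>0$ such that it contains a ball of radius $r$, whose center need not be known. Its size is $d$ plus the binary size of these radii.

For a family $\mathcal A=\{A_1,\dots,A_k\}$ of convex bodies put
$$T^k=\Big\{z=(\zeta_1,\dots,\zeta_k)^T\ge 0:\ \sum_{j}\zeta_j=1\Big\},\qquad A[z]=\sum_{j}\zeta_jA_j .$$
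A *weak $\mathcal A$-containment oracle* for $K$ accepts rational $a\in\mathbb R^d$, $z\in T^k$, and $\delta>0$. It either asserts that $a+A[z]\subset K(\delta)$, or returns $c\in\mathbb Q^d$ with $\|c\|_\infty=1$ such that, for some $u\in a+A[z]$,
$$c^Tx\le c^Tu+\delta\qquad\text{for all }x\in K(-\delta). \tag{1}$$
The point $u$ is not revealed. For $k=1$ and $A_1=\{0\}$ this is a *weak separation oracle*. As usual, the size of an answer is bounded by a fixed polynomial in the size of the query. We write $M=\{1,\dots,m\}$ and $K_I=\bigcap_{i\in I}K_i$.

**Weak Helly Problem.** The input consists of circumscribed bodies $K_1,\dots,K_m$ in $\mathbb R^d$ with weak separation oracles, and a rational $\varepsilon>0$. Find a rational point of $K_M$, or a set $I\subset M$ with $|I|\le d+1$ and $K_I(-\varepsilon)=\emptyset$.

**Theorem 2.1** ([3, Theorem 2.1]). *There is an oracle-polynomial-time algorithm for* WEAK HELLY.

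**Weak Fat Helly Problem.** The input consists of well-bounded bodies $A_1,\dots,A_k$ in $\mathbb R^d$ with weak separation oracles, circumscribed bodies $K_1,\dots,K_m$ with weak $\mathcal A$-containment oracles, and a rational $\varepsilon>0$. Find rational $a\in\mathbb R^d$ and $z\in T^k$ with $a+A[z]\subset K_M$, or a set $I\subset M$ with $|I|\le d+k$ such that $K_I(-\varepsilon)$ contains no set $b+A[y]$ with $b\in\mathbb R^d$ and $y\in T^k$.

The main theorem is the following. The numbers $d$, $k$, and $m$ are all part of the input.

**Theorem 2.2** ([3, Theorem 2.2]). *There is an oracle-polynomial-time algorithm for* WEAK FAT HELLY.

## 3. The Algorithm for WEAK HELLY and WEAK FAT HELLY

Decreasing $\varepsilon$ only makes the task harder, so assume $\varepsilon\le1$. The following notation is fixed for this section:

- $n=d+k$, and $R\ge1$ is a rational such that all given bodies lie in $R\mathbb B^d$;
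- $Q=[-2R,2R]^d\times T^k$, a polytope of dimension $n-1$;
- $F_i=\{(b,y)\in\mathbb R^d\times T^k:\ b+A[y]\subset K_i(-\varepsilon)\}$ for $i\in M$;
- $h(A;c)=\max_{x\in A}c^Tx$ is the support function of $A$;
- a *cut at* $x\in Q$ is a nonconstant affine function $f$ on $Q$, with rational coefficients, such that $f(x)=0$ and $f\le 8dR$ on $Q$.

Since $A[y]$ and $K_i$ lie in $R\mathbb B^d$, we have $F_i\subset Q$. Note also that $\|c\|_\infty=1$ implies $1\le\|c\|_2\le\|c\|_1\le d$ for $c\in\mathbb R^d$.

The plan is to find either a solution or explicit polytopes $P_i\supset F_i$ with empty intersection. Three standard results are used: Helly's theorem, the polynomial-time solvability of rational systems of linear inequalities [11], and the central-cut ellipsoid method in the following form.

**Proposition 3.1** ([8, Theorem 3.2.1 and its proof]). *Given $N\in\mathbb N$ and rationals $\rho\ge2$ and $0<v\le\frac12$, the ellipsoid method runs for $s=O(N^2\log\rho+N\log(1/v))$ rounds. In round $t$ it names a point $x_t\in\mathbb Q^N$ and is handed an arbitrary nonzero vector $g_t\in\mathbb Q^N$. At the end, the set*
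$$\{p\in\rho\mathbb B^N:\ g_t^T(p-x_t)\le0\ \text{ for }t=1,\dots,s\}$$
*has volume at most $v$. The sizes of the $x_t$ are bounded by a polynomial in $N+\operatorname{size}(\rho)+\operatorname{size}(v)$, and the running time is polynomial in this number and the sizes of the $g_t$.*

In [8] the vectors $g_t$ come from a separation oracle. The method sees nothing else of the underlying set, so the rounds above are a legitimate run for the displayed set, in which membership is never reported; compare [9, Theorem 12]. For $N=1$ the method is bisection.

The first lemma converts small volume into infeasibility.

**Lemma 3.2.** *Let $0<\eta\le1$ be rational, and suppose that a subroutine supplies a cut at any given rational point of $Q$. Then in oracle-polynomial time, with $O(n^2\log(nR/\eta))$ calls at points of polynomial size, one can collect cuts such that no $p\in Q$ satisfies $f(p)\le-\eta$ for all collected cuts $f$.*

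*Proof.* Drop the last coordinate and regard $Q$ as a subset of $\mathbb R^{n-1}$. Then $[0,1/k]^{n-1}\subset Q\subset 2nR\,\mathbb B^{n-1}$. Put $\lambda=\eta/(\eta+8dR)$ and apply Proposition 3.1 with $N=n-1$, $\rho=2nR$, and $v=(\lambda/k)^n$. If $x_t\notin Q$, let $g_t$ be the outer normal of a defining inequality of $Q$ that $x_t$ violates. If $x_t\in Q$, collect a cut $f$ at $x_t$ and let $g_t$ be its gradient, so that $f(p)=g_t^T(p-x_t)$.

Suppose that $p\in Q$ satisfies $f(p)\le-\eta$ for every collected $f$, and let $Q'=(1-\lambda)p+\lambda Q$. Then $Q'\subset Q$, and on $Q'$ every collected $f$ is at most
$$-(1-\lambda)\eta+8dR\lambda=0 .$$
Hence $Q'$ lies in the set displayed in Proposition 3.1. But $\operatorname{vol}(Q')\ge(\lambda/k)^{n-1}>v$, a contradiction. $\square$

The next lemma is a standard consequence of weak optimization [8, Corollary 4.2.7]. We derive it from Lemma 3.2, so that nothing further has to be quoted.

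**Lemma 3.3.** *Let $A\subset R\mathbb B^d$ be a well-bounded body with a weak separation oracle. For rational $c$ with $\|c\|_\infty=1$ and rational $0<\delta\le1$, a rational number within $\delta$ of $h(A;c)$ can be computed in oracle-polynomial time.*

*Proof.* Let $r\le R$ be the given inner radius, and put $\eta=\delta r/(7dR)$. Apply Lemma 3.2 with $k=1$, so that $Q$ is the cube $[-2R,2R]^d$. At a point $x$, call the oracle with tolerance $\eta$. If it asserts $x\in A(\eta)$, record the number $c^Tx$ and supply the cut $f(p)=c^T(x-p)$. If it returns a vector $g$, supply the cut $f(p)=g^T(p-x)$. Output the largest recorded number.

Every recorded number is at most $h(A;c)+d\eta\le h(A;c)+\delta$. For the lower bound, let $u\in A$ maximize $c^Tu$, let $o+r\mathbb B^d\subset A$, and put $p=(1-\mu)u+\mu o$ with $\mu=3\eta/r<1$. Then $p+3\eta\mathbb B^d\subset A$, so $p+2\eta\mathbb B^d\subset A(-\eta)$. For a cut of the second kind, (1) gives $g^Tp+2\eta\le g^Tx+\eta$, that is, $f(p)\le-\eta$. By Lemma 3.2, some cut of the first kind therefore has $f(p)>-\eta$. Its recorded number satisfies
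$$c^Tx>c^Tp-\eta\ge h(A;c)-2dR\mu-\eta\ge h(A;c)-\delta .\qquad\square$$

Now we show that the containment oracles yield cuts with a margin.

**Lemma 3.4.** *Given $i\in M$ and a rational point $(a,z)\in Q$, one can in oracle-polynomial time either assert that $a+A[z]\subset K_i$, or compute a cut $f$ at $(a,z)$ with $f\le-\varepsilon/2$ on $F_i$.*

*Proof.* Put $\delta=\varepsilon/(2d+8)$. Call the oracle of $K_i$ with the $2d$ inputs $(a\pm d\delta e_l,z;\delta)$, where $e_1,\dots,e_d$ are the standard unit vectors.

Suppose that all answers are affirmative. The convex hull of the points $\pm d\delta e_l$ contains $\delta\mathbb B^d$, and $K_i(\delta)$ is convex. Hence $a+A[z]+\delta\mathbb B^d\subset K_i+\delta\mathbb B^d$, and comparing support functions gives $a+A[z]\subset K_i$.

Otherwise some call returns a vector $c$. Let $\gamma=(h(A_1;c),\dots,h(A_k;c))^T$. By Lemma 3.3, compute $w\in\mathbb Q^k$ with $\|w-\gamma\|_\infty\le\delta$, and put
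$$f(b,y)=c^T(b-a)+w^T(y-z).$$
This is a cut at $(a,z)$. Indeed $c\neq0$, and on $Q$ each of the two terms is at most $4dR$, because $\|w\|_\infty\le 2dR$ and $\|y-z\|_1\le2$.

Let $(b,y)\in F_i$. Then $b+A[y]+(\varepsilon-\delta)\mathbb B^d\subset K_i(-\delta)$. Maximize $c^Tx$ over the set on the left and apply (1), in which $u\in a\pm d\delta e_l+A[z]$. This gives
$$c^Tb+\gamma^Ty+(\varepsilon-\delta)\ \le\ c^Tu+\delta\ \le\ c^Ta+\gamma^Tz+(d+1)\delta .$$
Replacing $\gamma$ by $w$ changes $\gamma^T(y-z)$ by at most $2\delta$. Hence $f(b,y)\le(d+4)\delta-\varepsilon=-\varepsilon/2$. $\square$

*Proof of Theorem 2.2.* Run the procedure of Lemma 3.2 with $\eta=\varepsilon/2$. Whenever it asks for a cut at $(a,z)$, apply Lemma 3.4 for every $i\in M$. If all $m$ containments are asserted, output $(a,z)$ and stop. Otherwise supply one of the cuts obtained, and label it with the index $i$ that produced it.

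Suppose that the run ends without output. For $i\in M$ let
$$P_i=\{p\in Q:\ f(p)\le-\varepsilon/2\ \text{ for all collected cuts $f$ with label } i\},$$
and write $P_I=Q\cap\bigcap_{i\in I}P_i$. Lemma 3.4 gives $F_i\subset P_i$, and Lemma 3.2 gives $P_M=\emptyset$.

Start with $I=M$. For $i=1,\dots,m$ in turn, remove $i$ from $I$ if $P_{I\setminus\{i\}}=\emptyset$; each test is a linear feasibility problem. The final set $I$ is inclusion-minimal with $P_I=\emptyset$. The $P_i$ are convex subsets of an affine space of dimension $n-1$, so Helly's theorem gives $|I|\le n=d+k$. If $K_I(-\varepsilon)$ contained a set $b+A[y]$, then $(b,y)$ would lie in $\bigcap_{i\in I}F_i\subset P_I=\emptyset$. So $I$ is a correct output.

There are polynomially many query points, and their sizes have a polynomial bound that does not depend on the oracles' answers. Hence all cuts, and the $m$ linear systems, have polynomial size. The algorithm thus runs in oracle-polynomial time. $\square$

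*Proof of Theorem 2.1.* Take $k=1$ and $A_1=\{0\}$. Well-boundedness was used above only to compute the vector $w$ in Lemma 3.4, and now $w=0$ will do. The algorithm outputs a point of $K_M$, or a set $I$ with $|I|\le d+1$ and $K_I(-\varepsilon)=\emptyset$. $\square$

## 4. Extending the Result

The proof gives slightly more than was stated. First, the accuracy required of the oracles for the $K_i$ does not depend on $m$. By contrast, the algorithm for WEAK HELLY in [3] starts from the error bound $\varepsilon/(d(d+1))^{m-d-1}$.

**Corollary 4.1.** *For $\varepsilon\le1$, and with $n$ and $R$ as in Section 3,* WEAK FAT HELLY *can be solved in oracle-polynomial time with $O(mdn^2\log(nR/\varepsilon))$ calls to the containment oracles, all with tolerance $\varepsilon/(2d+8)$.*

*Proof.* Each of the $O(n^2\log(nR/\varepsilon))$ requests of Lemma 3.2 causes at most $2dm$ such calls. $\square$

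Second, apart from the bound $R$ and the containment oracles, the $A_j$ enter only through approximate values of their support functions.

**Corollary 4.2.** *Theorem 2.2 remains true if some or all of the $A_j$ are nonempty rational polytopes of any dimension, each given as the convex hull of a list of points or by linear inequalities.*

*Proof.* For such a polytope, an outer radius and the exact value $h(A_j;c)$ can be computed in polynomial time, by direct evaluation or by linear programming. Use this in place of Lemma 3.3. $\square$

## References

1. N. Amenta, J.A. De Loera, and P. Soberón, Helly's theorem: new variations and applications, arXiv:1508.07606.
2. I. Bárány and G. Kalai, Helly-type problems, *Bull. Amer. Math. Soc.* 59 (2022), 471–502.
3. A. Brieden and P. Gritzmann, On Helly's theorem: algorithms and extensions, *Discrete Comput. Geom.* 17 (1997), 393–410.
4. B.P. Burrell and M.J. Todd, The ellipsoid method generates dual variables, *Math. Oper. Res.* 10 (1985), 688–700.
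5. J.W. Chinneck and E.W. Dravnieks, Locating minimal infeasible constraint sets in linear programs, *ORSA J. Comput.* 3 (1991), 157–168.
6. D. Dadush, L.A. Végh, and G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820; preliminary version in *Proc. SODA 2022*.
7. E. Gladin, A. Gasnikov, and P. Dvurechensky, Accuracy certificates for convex minimization with inexact oracle, arXiv:2310.00523.
8. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988; 2nd edn., 1993.
9. V. Guruswami and A.K. Sinop, Faster SDP hierarchy solvers for local rounding algorithms, arXiv:1207.4372; extended abstract in *Proc. FOCS 2012*.
10. E. Helly, Über Mengen konvexer Körper mit gemeinschaftlichen Punkten, *Jahresber. Deutsch. Math.-Verein.* 32 (1923), 175–176.
11. L.G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Math. Dokl.* 20 (1979), 191–194.
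12. V. Klee, The critical set of a convex body, *Amer. J. Math.* 75 (1953), 178–188.
13. A. Nemirovski, S. Onn, and U.G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.* 35 (2010), 52–78.
14. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester, 1983.
15. P. Vincensini, Sur une extension d'un théorème de M. J. Radon sur les ensembles de corps convexes, *Bull. Soc. Math. France* 67 (1939), 115–119.
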